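# On the Exponentially Small Worst-Case Tolerance of *c*-Weighted MaxWeight Scheduling to Time-Varying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-weighted MaxWeight has optimal heavy-traffic queue-length scaling in an $n\times n$ input-queued switch when its costs are fixed. We show that, for large $n$ and suitable traffic near capacity, deterministic alternation between two cost vectors that agree within a factor $1+2^{-n/20}$ can make the switch unstable. The exponent is nearly best possible: for bounded i.i.d. arrivals and a bounded ratio of largest to smallest cost, all variations within a factor $1+e^{-O(n\log^2 n)}$ preserve stability and optimal scaling. If that ratio is unrestricted, a factor $1+2^{-\Omega(n^2)}$ can cause instability.

## I. Introduction

The input-queued switch (IQS) is a standard model of a data center fabric, and MaxWeight is its standard throughput-optimal scheduler [16], [13]. Maguluri and Srikant [12] used the drift method of [5] to show that the total queue length (QL) under MaxWeight has the optimal order $1/\epsilon$ when every port has load $1-\epsilon$. Lu, Maguluri, Squillante and Suk [10] attached a cost $c_{ij}$ to each queue. They proved that $c$-weighted MaxWeight retains this scaling for every positive $c$, with the state collapsing to a cone tilted by $c$. See [6] for generalized switches.

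In these results the costs never change. If they are revised or re-estimated, each revision tilts the cone again, and the scheduler acts as an inexact MaxWeight scheduler. A bounded additive error in the weight of the schedule affects neither throughput [14] nor the heavy-traffic limit [7]. A relative error $\delta$ is known to be harmless for stability when $\delta<\epsilon$ [9], [8], but this condition allows no error in the heavy-traffic limit. The closest work is that of Sharifnassab, Tsitsiklis and Golestani [15]. They bound the response of weighted MaxWeight to cumulative arrival fluctuations by a constant independent of the arrival rates, although their theorem does not quantify the constant.

We ask how far the result of [10] extends to time-varying costs. Let $\delta^*(c)$ be the largest relative variation of $c$ under which the switch remains stable for all admissible bounded i.i.d. traffic. For every $c$ with $c_{\max}/c_{\min}$ bounded by a constant, we prove that
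$$e^{-O(n\log^2 n)}\;\le\;\delta^*(c)\;\le\;e^{-\Omega(n)}\qquad(n\to\infty).$$
The upper bound (Theorem III.1) uses two cost vectors that differ on one perfect matching, with only $O(\log t)$ changes by time $t$. Either vector alone gives optimal scaling, yet alternating them makes the backlog grow linearly with positive probability. The traffic in these examples is highly nonuniform and very close to capacity. The lower bound (Theorem III.2) shows that the examples are nearly extremal, and it also bounds the heavy-traffic constant. We further construct costs with $\delta^*(c)\le 2^{-\Omega(n^2)}$, so some restriction on $c_{\max}/c_{\min}$ is necessary.

Our examples imitate a cascade of diode–capacitor voltage doublers. Exponentially large MaxWeight queues were obtained earlier for adversarial wireless channels [1], and wasteful schedules on cycles appear in the study of longest-queue-first scheduling [3]. The lower bound uses the gradient-flow description of the fluid model in [15] and a convex set of the kind introduced by Dupuis and Ishii [4]. Its main new step is an induction over blocks of queues, whose depth is controlled by counting spanning trees.

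§II defines the model and §III contains the results. Two longer arguments are deferred to the appendix.

## II. Model and Formulation

Let $n\ge2$. Write $\mathcal V$ for the $2n$ ports and $\mathcal I$ for the $n^2$ queues, viewed as the edges $e=(i,j)$ of a complete bipartite graph. Let $\mathcal P$ be the set of perfect matchings and $\mathcal F$ its convex hull. Let $\mathcal C$ be the convex hull of all matchings, perfect or not.

We scale the cost vector so that $\min_e c_e=1$, and call $\chi:=\max_e c_e$ its *spread*. As in [10], $\langle x,x'\rangle_c:=\sum_e c_ex_ex'_e$. Norms $\|\cdot\|$, distances and projections refer to this inner product, while $|x|:=\sum_e|x_e|$. The unit vector of queue $e$ is $\mathbf e_e$.

The arrivals $A_e(t)\in\{0,\dots,A_{\max}\}$ are independent across queues and slots, and identically distributed over time. They are *admissible* if every port has load less than $1$. Starting from $Q(0)=0$,
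$$Q(t+1)=(Q(t)+A(t)-S(t))^+=Q(t)+A(t)-S(t)+U(t),$$
where $U(t)$ is the unused service and $S(t)$ is chosen as follows.

> **Algorithm 1 ($\delta$-perturbed $c$-weighted MaxWeight).** Before the arrivals of slot $t$, a vector $c(t)$ is given with $c_e\le c_e(t)\le(1+\delta)c_e$ for all $e$. It may depend on the past. Select $S(t)\in\arg\max_{s\in\mathcal P}\langle Q(t),s\rangle_{c(t)}$, breaking ties arbitrarily.

Performance is measured by
$$J:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\sum_e c_eQ_e(t).$$
The *tolerance* $\delta^*(c)$ is the supremum of the $\delta$ for which $J<\infty$ under all admissible arrivals and all sequences $c(t)$ allowed in Algorithm 1.

A *base family* has arrival rates $(1-\epsilon)\nu$ for some $\nu\in\mathcal F$ with positive entries, a common bound $A_{\max}$, and variances converging to $\sigma_e^2$ as $\epsilon\downarrow0$. Let $x_\parallel$ be the projection of $x$ onto the space $\mathcal S_c$ of matrices $((p_i+p_j)/c_{ij})$ with $p\in\mathbb R^{\mathcal V}$, and let $x_\perp:=x-x_\parallel$. For $\delta=0$, the main theorem of [10] states that $\epsilon J$ converges to
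$$J_0:=\frac n2\sum_e\sigma_e^2\,\|(\mathbf e_e)_\parallel\|^2 .$$
(The formula is printed there with an extra factor $c_e$ in each term. The limit must be homogeneous of degree one in $c$, and our proof obtains $J_0$ directly.)

## III. Heavy Traffic Analysis

After collecting some tools, we construct the unstable examples. We then prove an approximate state space collapse and use it to bound the weighted sum of QLs.

### A. Prices, Currents and Fluid Solutions

Call the elements of $\mathcal L:=\mathcal I\cup\mathcal V$ *links*. They are the arcs of a network on the ports and one further node $o$. Queue $(i,j)$ is the arc $i\to j$, input $i$ is the arc $i\to o$, and output $j$ is the arc $o\to j$.

A vector $\xi\in\mathbb R^{\mathcal I}$ extends to a circulation $\hat\xi$ on this network by $\hat\xi_v:=-\sum_{e\ni v}\xi_e$, and every circulation arises in this way. For $F\subseteq\mathcal L$, let $\mathcal Z_F$ be the space of those $\xi$ for which $\hat\xi$ is supported on $F$. The *slacks* of $s\in\mathcal C$ are $y_e(s):=s_e$ and $y_v(s):=1-\sum_{e\ni v}s_e$. Thus $y(s)-y(s')=\widehat{s-s'}$.

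Extend $p\in\mathbb R^{\mathcal V}$ to queues by $p_{ij}:=p_i+p_j$. Then $p_\ell$ is the drop along link $\ell$ of the potential that equals $p_i$ at inputs, $-p_j$ at outputs and $0$ at $o$. In particular $\sum_\ell p_\ell\hat\xi_\ell=0$.

For $x\in\mathbb R^{\mathcal I}$ put $h(x):=\max_{s\in\mathcal C}\langle x,s\rangle_c$. By linear programming duality there are *prices* $p$ with $\sum_vp_v=h(x)$ whose *reduced costs* $z_e:=p_e-c_ex_e$ and $z_v:=p_v$ are nonnegative. They satisfy
$$\langle x,\xi\rangle_c=-\sum_\ell z_\ell\hat\xi_\ell,\qquad h(x)-\langle x,s\rangle_c=\sum_\ell z_\ell\,y_\ell(s).\tag{1}$$
We call the second quantity the *gap* of $s$ at $x$.

Next regard queue $e$ as a resistor of resistance $c_e$; see [11, Chs. 2 and 4] for the electrical facts used below. Suppose $G\subseteq\mathcal I$ connects the ports of a queue $f\notin G$. Let $\iota^{f,G}$ be the unit current in $G$ from the input of $f$ to its output, and let $R_f^G:=\|\iota^{f,G}\|^2$ be the effective resistance. If the ports are not connected, put $R_f^G:=\infty$.

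The vector $\iota^{f,G}-\mathbf e_f$ has zero row and column sums and is orthogonal to $\mathcal Z_G$. The current is a mixture of simple paths, so $|\iota^{f,G}|\le2n-1$. It leaves its source through at most $n$ queues, so $R_f^G\ge1/n$.

Finally, fix $\lambda\in\mathcal C$. An *$\eta$-trajectory* is a Lipschitz path with $\dot x=\lambda-s$, where for almost every $t$ the vector $s(t)$ is a mixture of matchings with gap at most $\eta$ at $x(t)$. Matchings have slacks in $\{0,1\}$, so (1) gives
$$y_\ell(s(t))>0\ \Longrightarrow\ z_\ell\le\eta\qquad\text{for any prices at }x(t).\tag{2}$$

The $0$-trajectories are the *fluid solutions*. They form the gradient flow $\Phi_\tau$ of the convex function $h-\langle\cdot,\lambda\rangle_c$. This flow preserves nonnegativity and satisfies $\Phi_{r\tau}(rx)=r\Phi_\tau x$. Define
$$\operatorname{sp}(x):=\min\{\|s-\lambda\|: s\in\mathcal C\text{ has gap }0\text{ at }x\}.$$
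This function takes finitely many values, and $\operatorname{sp}(0)=0$. We use the following facts about convex gradient flows [2, Ch. III].

- The flow is well defined and nonexpansive. Solutions with rates $\lambda$ and $\lambda'$ separate at speed at most $\|\lambda-\lambda'\|$.
- Each solution moves at speed $\operatorname{sp}$, which is nonincreasing along it.
- For all $x,x'$ and $\tau>0$ [2, Thm. 3.2],
$$\operatorname{sp}(\Phi_\tau x)\le\operatorname{sp}(x')+\|x-x'\|/\tau.\tag{3}$$

### B. Instability under Small Cost Variations

Given a perfect matching $M$, let $c'$ be obtained from $c$ by multiplying the entries on $M$ by $1+\delta$. We call $c$ *$\delta$-fragile* if $M$ and a positive $\nu\in\mathcal F$ can be chosen with the following property. For every base family with this $\nu$, there are $\epsilon_0>0$ and a deterministic sequence $c(t)\in\{c,c'\}$, with $O(\log t)$ changes by time $t$, such that
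$$\mathbb P\Big[\liminf_{t\to\infty}|Q(t)|/t>0\Big]>0\qquad\text{for all }0<\epsilon\le\epsilon_0.$$
In that case $J=\infty$, and hence $\delta^*(c)\le\delta$.

A *cascade* consists of queue sets $G_0\subset\dots\subset G_K$, where $G_0$ is a Hamiltonian cycle, and nonempty sets $E_k\subseteq G_k\setminus G_{k-1}$, where $E_1=\{f_1\}$. It has *gains* $\rho_k>0$ and *losses* $\omega_k\ge0$ if $|\iota_e^{f_1,G_0}|\ge\rho_0$ for all $e\in G_0$ and if, for $1\le k<K$ and $f\in E_{k+1}$,
$$\sum_{e\in E_k}(\iota_e^{f,G_k})^-\ge\rho_k,\qquad\sum_{e\in G_k\setminus G_{k-1}}(\iota_e^{f,G_k})^+\le\omega_k.$$
The gain counts current that runs *backward*, from output to input.

**Proposition III.1.** *Let $0<\delta\le1$. Given a cascade, put $\beta_0:=\delta\rho_0/2$ and $\beta_k:=\rho_k\beta_{k-1}-2n\omega_k$. If $\beta_0,\dots,\beta_{K-1}$ are positive and $\beta_{K-1}>2n$, then $c$ is $\delta$-fragile.*

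The proof is in Appendix A. Each level of the cascade receives traffic much more slowly than the preceding level. When the queues in $E_k$ have been overserved, the backward currents lead MaxWeight to overserve those in $E_{k+1}$. The deficit is multiplied by the gains until service must be wasted.

**Theorem III.1.**

*(a) Fix $\chi\ge1$. For all sufficiently large $n$, every $c$ of spread at most $\chi$ is $e^{-n/(400\chi^2)}$-fragile.*

*(b) For all sufficiently large $n$, the vector $c=\mathbf 1$ is $2^{-n/20}$-fragile.*

*(c) For all sufficiently large $n$, some positive $c$ is $2^{-n^2/300}$-fragile.*

*Proof.* For (a) and (b), fix a Hamiltonian cycle $G_0$ and an even number $m$. We build networks $N_k$, each consisting of an arc of $G_0$ with some chords. The ends of the arc are an input $a_k$ and an output $b_k$.

The first arc has five edges and visits $b_1,i_0,\cdot,\cdot,j_0,a_1$. Its chord is $f_1=(i_0,j_0)$. To obtain $N_{k+1}$, extend the arc from $a_k$ by a *tail* of $m$ edges to an input $i_k$, and then by one edge to $b_{k+1}$. Extend it from $b_k$ by a tail of $m$ edges to an output $j_k$, and then by one edge to $a_{k+1}$. Add the chords
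$$E_{k+1}:=\{(i_k,b_k),\ (a_k,j_k)\}.$$
Put $G_k:=G_0\cup N_k$. Let $K$ be the largest index for which at least $L$ edges of $G_0$ lie outside $N_K$, where $L$ is a constant chosen below. Then $K=n/(m+1)-O(1)$.

Let $R_k$ be the resistance of $N_k$ between $a_k$ and $b_k$. The ports of each $f\in E_{k+1}$ are joined in $G_k$ by two parallel branches. One consists of a tail and of $N_k$, traversed from $a_k$ to $b_k$. The other is a path of at least $L$ edges. The fraction of $\iota^{f,G_k}$ that passes through $N_k$ is therefore at least
$$L/(L+\chi m+R_k).\tag{4}$$

(a) Let $m$ be the least even integer with $m\ge64\chi^2$, and let $L=8\chi m$. We claim that $R_k\le m/4$. This holds for $R_1\le3\chi$.

For the inductive step, route a unit flow through $N_{k+1}$ as follows. Send $\theta=1/(4\chi)$ along each new tail, $1-\theta$ backward along each new chord, and $1-2\theta$ through $N_k$. Thomson's principle gives
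$$R_{k+1}\le4\chi+2\theta^2\chi m+(1-2\theta)^2\frac m4\le\frac m4+4\chi-\frac m{16\chi}\le\frac m4 .$$

Each tail has resistance at least $m$. Each new tail therefore carries at most $1/4$ of the unit current through $N_{k+1}$. By conservation at $i_k$ and $j_k$, each new chord carries at least $3/4$ backward. Since (4) is at least $4/5$, we may take $\rho_k=6/5$ for $k\ge2$.

In $N_1$ the chord carries at least $3/(3+\chi)$ backward, so we may take $\rho_1=1/(2\chi)$. The cycle has total resistance at most $2n\chi$, so we may take $\rho_0=1/(2n\chi)$. All losses vanish. Proposition III.1 thus applies whenever
$$1\ge\delta>16n^2\chi^2(5/6)^{K-2}.\tag{5}$$
Part (a) follows from $m+1\le67\chi^2$ and $\ln(6/5)/67>1/400$.

(b) Take $m=4$ and $L=714$. By symmetry, the new chords of $N_{k+1}$ carry the same backward current $g$. The new tails carry $1-g$, and $N_k$ carries $2g-1$. The voltage law $g+R_k(2g-1)=4(1-g)$ yields
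$$g=\frac{4+R_k}{5+2R_k}>\frac12,\qquad R_{k+1}=6-3g<\frac92 .$$
As $R_1=11/4$, it follows that $2g>17/14$ at every stage. Since (4) is at least $84/85$, we again have $\rho_k=6/5$ for $k\ge2$. Now use (5) and $(6/5)^{1/5}>2^{1/20}$.

(c) Widely separated costs allow ports to be reused. We use $\bar r=\lfloor n^2/200\rfloor$ rounds. Round $r$ has a path
$$i_{r+1},\ b_r,\ a_r,\ j_r,\ i_r,\ b'_r,\ a'_r,\ j_{r+1},$$
which alternates between inputs and outputs, and two further queues $(i_r,b_r)$ and $(a'_r,j_r)$. The backward edges of the path are $f_r:=(i_r,j_r)$ and the two queues of $E_{2r}:=\{(a_r,b_r),(a'_r,b'_r)\}$. The other six queues of the round form a set $W_r$. It consists of the two paths $a_r,j_r,a'_r,j_{r+1}$ and $b'_r,i_r,b_r,i_{r+1}$.

We need all these queues, and $f_{\bar r+1}$, to be distinct, with only those of $W_1$ lying in $G_0$. We also need the six ports introduced in round $r+1$ to differ from each other and from the eight ports of round $r$.

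Take two nonadjacent subpaths of $G_0$ as $W_1$. In later rounds choose $a_r,a'_r,b_r,b'_r,i_{r+1},j_{r+1}$ in this order, always among ports with fewer than $n/4$ used queues. Each choice of a port leads to at most four more used queues there, so degrees stay below $n/4+4$. At most $2n+9\bar r\le n^2/16$ queues are ever used, so at most $n/4$ ports on each side are ineligible. Each new port must be joined by unused queues to at most two earlier ports, which excludes at most $n/2+8$ more. Distinctness excludes at most $14$. A choice is therefore always available for large $n$.

Give the path edges of round $r$ cost $\theta^{2r}$ and its two further queues cost $\theta^{2r-1}$. Give all other queues cost $1$. (Rescaling to $\min_e c_e=1$ changes no current.) With $K=2\bar r+1$ and $W_{\bar r+1}=\emptyset$, put
$$E_{2r-1}:=\{f_r\},\qquad G_{2r-1}:=G_{2r-2}\cup\{f_r\},\qquad G_{2r}:=G_{2r-1}\cup E_{2r}\cup W_{r+1}.$$

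Suppose a tree joins the terminals of a unit current, and every edge outside it costs at least $1/\theta$ times as much as every edge in it. By Thomson's principle the current outside the tree is $O(\sqrt\theta)$. The current therefore converges to the tree path as $\theta\downarrow0$. We apply this twice.

- In $G_{2r-1}$ the tree is $W_r\cup\{f_r\}$. The tree path of each queue in $E_{2r}$ crosses $f_r$ backward.
- In $G_{2r}$ the tree is the path of round $r$ together with $W_{r+1}$. The tree path of $f_{r+1}$ crosses both queues of $E_{2r}$ backward and avoids $W_{r+1}$.

Thus $\rho_{2r-1}\to1$, $\rho_{2r}\to2$ and $\omega_k\to0$. Both arcs of $G_0$ between $i_1$ and $j_1$ contain an edge of cost $1$, so we may take $\rho_0=1/(2n)$. Every $\beta_k$ then has a positive limit, and $\beta_{K-1}\to\delta2^{\bar r}/(4n)$. For $\delta=2^{-n^2/300}$ and large $n$ this exceeds $2n$, so a small $\theta$ completes the proof. ∎

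### C. State Space Collapse

We next bound how much any traffic pattern can amplify scheduling errors. Let $\mathcal N(\lambda):=\{x:h(x)=\langle x,\lambda\rangle_c\}$. If $\lambda\in\mathcal F$ is positive, (1) shows that this is the cone of collapse in [10], which lies in $\mathcal S_c$. If all port loads are below $1$, then (1) forces $p=0$, so $\mathcal N(\lambda)$ contains only nonpositive vectors.

Below, $\kappa\ge1$ denotes a quantity of size $(n\chi)^{O(1)}$ that depends only on $n$ and $\chi$. Its value may change between occurrences.

**Proposition III.2.** *There is $\Gamma_0=\exp(O(n\log^2(n\chi)))$, depending only on $n$ and $\chi$, with the following property. For all $\lambda\in\mathcal C$ and $\eta>0$, every bounded $\eta$-trajectory on $(-\infty,0]$ stays within distance $\Gamma_0\eta$ of $\mathcal N(\lambda)$.*

*Proof.* Order the links so that $\alpha_k:=y_{\ell_k}(\lambda)/n$ is nonincreasing. Let $k_*$ be the last index with $\alpha_k>0$, and put $\alpha_0:=\infty$.

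If $\operatorname{sp}(x')<\alpha_k$, the vector $s$ attaining $\operatorname{sp}(x')$ has positive slack on $\ell_1,\dots,\ell_k$. By (1), the reduced costs at $x'$ vanish on these links. For $k=k_*$ this gives $x'\in\mathcal N(\lambda)$.

Let $H(k,P)$ be the statement that every $x(t)$ is within distance $P$ of a point $x'$ with $\operatorname{sp}(x')<\alpha_k$. The statement $H(0,\eta)$ is trivial, and it suffices to prove $H(k_*,\Gamma_0\eta)$.

*One step.* Suppose $H(k,P)$ holds, with $k<k_*$ and $P\ge\eta$. Put $F:=\{\ell_1,\dots,\ell_k\}$ and $R_d:=R_d^{F\cap\mathcal I}$. Let $k'\in\{k+1,\dots,k_*\}$ be the largest index for which $D:=\{\ell_{k+1},\dots,\ell_{k'-1}\}$ consists of queues and
$$\sum_{d\in D}R_d/c_d\le\tfrac12.\tag{6}$$
Write $\alpha:=\alpha_{k'}$.

Let $\phi$ be a fluid solution on $[t-\tau,t]$ that starts within distance $P$ of $x(t-\tau)$, at speed below $\alpha_k$. Lemma B.1 in Appendix B shows that
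$$\|x(t)-\phi(t)\|^2\le\kappa P\big(P+\alpha\tau+\|x(t)-x(t-\tau)\|+\|\phi(t)-\phi(t-\tau)\|\big).\tag{7}$$
With this $\kappa$, put $P':=64\kappa P$.

We claim, for every $j\ge0$, that every $x(t)$ is within distance $2^jP'$ of a point of speed at most $2^{-j-1}\alpha$. For large $j$ the origin is such a point, because $x$ is bounded. Assume the claim for $j+1$, and set
$$r:=2^jP',\qquad\beta:=2^{-j-2}\alpha,\qquad\tau:=3r/\beta.$$
Start $\phi$ at time $t-\tau$ from the point supplied by $H(k,P)$. This point is within distance $3r$ of a point of speed at most $\beta$. Hence (3) gives $\operatorname{sp}(\phi(t))\le2\beta$, and nonexpansiveness gives
$$\|\phi(t)-\phi(t-\tau)\|\le3r+\tau\beta+3r=9r.$$

Let $X:=\|x(t)-\phi(t)\|$. Then $\|x(t)-x(t-\tau)\|\le X+10r$. Also $\alpha\tau=12r^2/P'$ and $P\le r\le r^2/P'$. So (7) yields
$$X^2\le\kappa P\,(32r^2/P'+X)\le r^2/2+rX/64,$$
and therefore $X\le r$. This proves the claim for $j$. The case $j=0$ gives $H(k',P')$.

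*Number of steps.* In every step but the last, the links $\ell_{k+1},\dots,\ell_{k'}$ fall into one of three cases:

1. They include a port.
2. They include a queue joining two components of $F\cap\mathcal I$.
3. They are queues with $1/2<\sum_d R_d/c_d<\infty$.

Each of the first two cases occurs at most $2n$ times.

For the third, let $\operatorname{wt}(F)$ be the sum of $\prod_e(\chi/c_e)$ over the maximal forests of $F\cap\mathcal I$. This quantity is nondecreasing in $F$, starts at $1$, and is at most $n^{2n-2}\chi^{2n-1}$. By Kirchhoff's formula, the maximal forests whose only new queue is $d$ have total weight $(R_d/c_d)\operatorname{wt}(F)$. The third case therefore multiplies $\operatorname{wt}$ by more than $3/2$.

Hence there are $O(n\log(n\chi))$ steps, and each multiplies $P$ by $(n\chi)^{O(1)}$. ∎

We now pass to the stochastic switch. Let $\gamma:=8\chi\delta\Gamma_0$. For positive integers $T$ and $r$, let $B(t,r)$ be the event that
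$$\Big|\sum_{t'=u}^{t-1}(A(t')-\lambda)\Big|>\delta r\qquad\text{for some }u\in[(t-Tr)^+,t].$$
By Hoeffding's inequality and a union bound,
$$\mathbb P[B(t,r)]\le Ce^{-r/C}\qquad\text{whenever }|\mathbb EA-\lambda|\le\delta/(2T).\tag{8}$$
Here and below, $C$ denotes constants independent of $t$, $r$ and $\epsilon$.

**Lemma III.1.** *For $\lambda\in\mathcal C$ and $0<\delta\le1$ there is a $T$ with the following property. Suppose that $|Q(t)|=r\ge2n/\delta$, that $|Q(u)|\le2r$ on $[(t-Tr)^+,t]$, and that $B(t,r)$ does not occur. Then $Q(t)$ is within distance $\gamma r$ of $\mathcal N(\lambda)$.*

*Proof.* Put $\eta:=4\chi\delta$. A locally uniform limit of $\eta$-trajectories is an $\eta$-trajectory, since a matching whose gap exceeds $\eta$ at some time on the limit path is eventually unused near that time. By Proposition III.2 and the Arzelà–Ascoli theorem, there is a $T$ such that every $\eta$-trajectory on $[-T,0]$ with $|x|\le3$ ends within distance $2\Gamma_0\eta=\gamma$ of $\mathcal N(\lambda)$.

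The actual service $S(u)-U(u)$ is a matching. Its $c$-weight at $Q(u)$ equals that of $S(u)$, which is at least $h(Q(u))/(1+\delta)$. Its gap at $Q(u)$ is thus at most $2\chi\delta r$.

At negative times, set $Q=0$ and let both arrivals and service equal $\lambda$. Interpolate
$$x(u):=Q(u)+\sum_{t'=u}^{t-1}(A(t')-\lambda)$$
linearly. Its derivative is $\lambda$ minus the actual service. On $[u,u+1]$ we have $|x-Q(u)|\le\delta r+2n\le2\delta r$, so the gaps at $x$ are at most $\eta r$. Hence $x(t+r\,\cdot)/r$ is an $\eta$-trajectory on $[-T,0]$. It is bounded by $3$ and ends at $Q(t)/r$. ∎

### D. Weighted Sum of Queue Lengths in Heavy Traffic

**Theorem III.2.** *There is an absolute constant $C_0$ such that the following holds. Let $c$ have spread $\chi$, let $\Gamma:=\exp(C_0\,n\log^2(n\chi))$, and run Algorithm 1 with $0<\delta\le1/\Gamma$.*

*(a) For all admissible arrivals, $\sup_t\mathbb E|Q(t)|<\infty$. In particular $\delta^*(c)\ge1/\Gamma$.*

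*(b) For every base family, $\limsup_{\epsilon\downarrow0}\epsilon J\le(1+\Gamma\delta)J_0$.*

*Proof.* Choose $C_0$ so that $\Gamma\ge32n^2\chi^{3/2}\Gamma_0$. Then $\theta:=\gamma\sqrt\chi$ satisfies $4n^2\theta\le\Gamma\delta\le1$.

(a) Take $\lambda=\mathbb EA$. The distance from $Q(t)$ to $\mathcal N(\lambda)$ is at least $|Q(t)|/n$, and $\gamma<1/n$. So if $|Q(t)|=r\ge2n/\delta$, Lemma III.1 shows that either $B(t,r)$ occurs or $|Q(u)|>2r$ for some $u\in[t-Tr,t]$. In the latter case repeat the argument from $u$.

The process stops at a time $u$ at which $B(u,r')$ occurs, where $r'=|Q(u)|\ge r$. Since the backlog more than doubles at each repetition, $t-u\le Tr'$. By (8),
$$\mathbb P[|Q(t)|\ge r]\le\sum_{r'\ge r}(Tr'+1)Ce^{-r'/C},$$
which proves (a).

(b) Take $\lambda=\nu$ and $n\epsilon\le\delta/(2T)$. At most $n=|\nu|$ packets depart per slot. Outside $B(t,r)$, the condition $|Q(u)|\le2r$ of Lemma III.1 therefore follows from $|Q(t)|=r$. By (8), the variable
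$$Y(t):=\big(\|Q_\perp(t)\|-\gamma|Q(t)|\big)^+$$
satisfies $\mathbb EY(t)^2\le C$.

The collapse error is proportional to the backlog, so we correct the Lyapunov function of [10] and use
$$\Psi(Q):=\|Q_\parallel\|^2-\theta|Q|^2 .$$
The matrix $(1/c_e)$ lies in $\mathcal S_c$ and has norm at most $n$. Hence $|Q|\le n\|Q_\parallel\|$, and $\Psi(Q)\ge|Q|^2/(2n^2)$.

Let a superscript $+$ denote the next slot. Differences of points of $\mathcal F$ are orthogonal to $\mathcal S_c$, and $\langle Q^+,U\rangle_c=0$. Consequently
$$\|Q^+_\parallel\|^2\le\|(Q+A-\nu)_\parallel\|^2-2\langle Q^+_\perp,U\rangle_c,$$
$$|Q^+|^2=(|Q|+|A|-n)^2+2|Q^+||U|-|U|^2.$$
We also have
$$-\langle Q^+_\perp,U\rangle_c\le\big(\theta|Q^+|+\sqrt\chi\,Y^+\big)|U|,$$
$$\langle Q_\parallel,\nu\rangle_c=\tfrac1n\langle Q_\parallel,\mathbf 1\rangle_c\ge\tfrac1n\langle Q,\mathbf 1\rangle_c-\theta|Q|-\sqrt\chi\,Y.$$

The terms in $|Q^+||U|$ cancel in the drift of $\Psi$. Using $|Q|\le\langle Q,\mathbf 1\rangle_c$, $|U|\le n$ and the Cauchy–Schwarz inequality, we obtain
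$$\mathbb E[\Psi(Q^+)-\Psi(Q)]\le-\frac{2\epsilon}n\big(1-n(n+1)\theta\big)\mathbb E\langle Q,\mathbf 1\rangle_c+\mathbb E\|(A-\nu)_\parallel\|^2+C\Big(\epsilon+\sqrt{\mathbb E|U|}\Big).$$
The right side is bounded above, so $\mathbb E|Q(t)|^2=O(t)$. It follows that
$$\frac1t\sum_{u<t}\mathbb E|U(u)|=n\epsilon+\frac{\mathbb E|Q(t)|}t\longrightarrow n\epsilon.$$

Averaging the drift inequality over time and applying Jensen's inequality gives
$$\frac2n(1-2n^2\theta)\,\epsilon J\le\mathbb E\|(A-\nu)_\parallel\|^2+C\sqrt\epsilon .$$
By independence of the arrivals, the right side tends to $2J_0/n$. Finally, $(1-2n^2\theta)^{-1}\le1+4n^2\theta\le1+\Gamma\delta$. ∎

**Remark III.1.** The proof uses only that each schedule has at least $1/(1+\delta)$ of the maximum $c$-weight. Our upper and lower bounds therefore also apply to the approximation ratio that a matching routine must guarantee in order to preserve optimal scaling.

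## IV. Conclusions

For costs of bounded spread, the optimal scaling of $c$-weighted MaxWeight survives time variation of the costs only up to a worst-case tolerance that is exponentially small in $n$. We determined the exponent up to a factor $O(\log^2n)$, and showed that widely spread costs can reduce the tolerance to $2^{-\Omega(n^2)}$. We have not closed the logarithmic gap or obtained a positive bound independent of the spread. Our examples also do not address a prescribed traffic pattern such as uniform traffic.

## Appendix

### A. Proof of Proposition III.1

The vector $\iota^{f_1,G_0}-\mathbf e_{f_1}$ is negative exactly on $f_1$ and on every second edge of the two arcs of $G_0$ between its ports. These edges form a perfect matching $M$, which we use to define $c'$. The same argument puts every chord in a perfect matching with edges of $G_0$. Hence each $G\supseteq G_0$ is the support of some point of $\mathcal F$.

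A *program* $\mathsf W$ is a finite list of time intervals, each labeled $c$ or $c'$. Given $\nu\in\mathcal F$, its *run* from $q\ge0$ follows the corresponding fluid solutions in turn and ends at a point $\mathsf Wq$. Let $\Omega:=\{q\ge0:|q|=1\}$.

If $\nu$ has support $G$, then $\sum_{e\in G}q_e$ is nondecreasing along a run. Call the run *confined* if this sum is constant. Its service vector then lies in $\mathcal F$ and is supported on $G$ almost everywhere. A confined run from $q\in\Omega$ therefore stays in $\Omega\cap(q+\mathcal Z_G)$.

**Lemma A.1.** *Let $\nu\in\mathcal F$ have support $G\supseteq G_0$. Let $O$ be a relatively open subset of $\Omega$ containing every $q\in\Omega$ whose run under $\mathsf W$ is confined. For any $G'\supseteq G$, there are $\nu'\in\mathcal F$ with support $G'$ and a program $\mathsf W'$ such that every run of $\mathsf W'$ with rates $\nu'$ that stays in $\Omega$ visits $O$.*

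*Proof.* The increase of $\sum_{e\in G}q_e$ during $\mathsf W$ is continuous in the starting point and the rates. At $\nu$ it is positive on the compact set $\Omega\setminus O$. It is therefore at least some $\theta>0$ on that set for all $\nu'$ close to $\nu$. Choose such a $\nu'$ with support $G'$, and let $\mathsf W'$ repeat $\mathsf W$ more than $1/\theta$ times. The sum lies in $[0,1]$ on $\Omega$, so some repetition starts in $O$. ∎

For $f\notin G_k$ define
$$V_f^k(q):=\langle q,\iota^{f,G_k}-\mathbf e_f\rangle_c,\qquad\mu_k(q):=\min_{\xi\in\mathcal Z_{G_k}}\max_e c_e|q_e+\xi_e|.$$
Both functions are continuous and invariant under adding elements of $\mathcal Z_{G_k}$. On $\Omega$ they satisfy
$$|V_f^k|\le2n\mu_k,\qquad\mu_{k-1}\ge\mu_k\ge n^{-2}.\tag{9}$$
Moreover,
$$V_f^k=V_f^{k-1}-\sum_{e\in G_k\setminus G_{k-1}}\iota_e^{f,G_k}\,V_e^{k-1}.\tag{10}$$
Indeed, the vectors representing the two sides differ by an element of $\mathcal Z_{G_{k-1}}$ that is also orthogonal to $\mathcal Z_{G_{k-1}}$.

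**Lemma A.2.** *For $0\le k<K$ and $\beta<\beta_k$, there are $\nu\in\mathcal F$ with support $G_k$ and a program such that every $q\in\Omega$ with a confined run satisfies*
$$V_e^k(q)\ge0\quad(e\notin G_k),\qquad V_f^k(q)\ge\beta\mu_k(q)\quad(f\in E_{k+1}).$$

*Proof.* Apply (3) with $x'=0$. Since $\operatorname{sp}$ takes finitely many values, all fluid solutions from $\Omega$ come to rest within a common finite time. At rest $\nu$ has gap $0$, so $z=0$ on $G_k$. Then (1) gives $V_e^k=z_e\ge0$ for $e\notin G_k$. We end each program with such a settling interval under $c$. The first inequality then follows from invariance.

For $k=0$, put $\nu_e=1/2$ on $G_0$ and begin with a settling interval under $c'$. Let $q'$ be the resulting state, and let $z'$ be its reduced costs for $c'$. These vanish on $G_0$. With $\xi:=\iota^{f_1,G_0}-\mathbf e_{f_1}$, we have $\langle q',\xi\rangle_{c'}=z'_{f_1}$, and $\xi_e\le-\rho_0$ on $M$. Therefore
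$$V^0_{f_1}(q')=z'_{f_1}+\delta\sum_{e\in M}c_eq'_e|\xi_e|\ge\frac{\delta\rho_0}2\big(z'_{f_1}+\langle q',M\rangle_{c'}\big).$$
By (1), the last bracket is the maximum $c'$-weight of a matching at $q'$, which is at least $\mu_0(q')$. Invariance proves the case $k=0$.

For $k\ge1$, take a small $\theta>0$ and apply the statement for $k-1$ with $\beta_{k-1}-\theta$. Let $O$ be the set of $q'\in\Omega$ such that
$$V_e^{k-1}(q')>-\theta\mu_{k-1}(q')\quad(e\notin G_{k-1}),\qquad V_e^{k-1}(q')>(\beta_{k-1}-2\theta)\mu_{k-1}(q')\quad(e\in E_k).$$
Apply Lemma A.1 with $G'=G_k$, and append a settling interval. A confined run from $q$ visits some $q'\in O\cap(q+\mathcal Z_{G_k})$. For $f\in E_{k+1}$, (9) and (10) give
$$V_f^k(q)=V_f^k(q')\ge\big[\rho_k(\beta_{k-1}-2\theta)-2n\omega_k-2n\theta\big]\mu_{k-1}(q').$$
For small $\theta$ the bracket exceeds $\max(\beta,0)$. Since $\mu_{k-1}(q')\ge\mu_k(q')=\mu_k(q)$, the induction is complete. ∎

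*Proof of Proposition III.1.* Apply Lemma A.2 with $k=K-1$ and $\beta>2n$. By (9), no run from $\Omega$ is confined. Lemma A.1 with $O=\emptyset$ and $G'=\mathcal I$ now gives a positive $\nu\in\mathcal F$ and a program $\mathsf W$ none of whose runs stays in $\Omega$.

Total backlog is nondecreasing along runs, so $|\mathsf Wq|>1$ whenever $|q|\ge1$. By compactness of $\{q\ge0:1\le|q|\le2\}$, there is $g>0$ with
$$|\mathsf Wq|\ge1+2g\qquad\text{for all }q\ge0\text{ with }|q|\ge1.\tag{11}$$

An *epoch of scale $r$* applies $\mathsf W$ to the stochastic switch, with every duration multiplied by $r$ and rounded up. Fix a small $\theta\in(0,1/2)$ and let $r\ge1/\theta$. Call the epoch *good* if $|\sum(A(t)-\nu)|\le\theta r$ over each of its subintervals. By Hoeffding's inequality, there is $\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$ the epoch is good with probability at least $1-Ce^{-r/C}$.

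Consider an interval of constant cost in a good epoch. Subtract from $Q$ the cumulative sum of $A-\nu$ over that interval, and interpolate linearly. As in Lemma III.1, the result $x$ is an $\eta$-trajectory for the current cost, with $\eta=O(\theta r)$. Let $\phi$ be the fluid solution with the same start, and let $s^\phi$ be its service vector. In the inner product of the current cost,
$$\tfrac12\tfrac d{dt}\|x-\phi\|^2=\langle x-\phi,s^\phi-s\rangle\le\eta .$$
The interval has length $O(r)$, so it contributes an error $O(\sqrt\theta\,r)$.

There is a fixed number of intervals, and their flows are Lipschitz. A good epoch started at $Q$ therefore ends within $O(\sqrt\theta\,r)$ of $r\mathsf W(Q/r)$, with an implied constant independent of $Q$, $r$ and $\theta$. Choose $\theta$ so that this error is at most $gr$ in the norm $|\cdot|$. By (11), a good epoch that starts with $|Q|\ge r$ ends with $|Q|\ge(1+g)r$. Throughout it, $|Q|\ge(1-\theta)r$.

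Choose an integer $r_0$ so large that epochs of scales $r_j:=(1+g)^jr_0$, $j\ge0$, are all good with probability at least $1/2$. Use cost $c$ for $r_0$ slots, and then run these epochs in order.

With positive probability every queue receives a packet in each of the first $r_0$ slots, which gives $|Q(r_0)|\ge r_0$. This event is independent of the later arrivals. When it occurs and all epochs are good, the backlog is at least $r_j/2$ throughout epoch $j$. That epoch ends by time $O(r_j)$, so the backlog grows linearly. The cost changes $O(\log t)$ times by time $t$. ∎

### B. The Comparison Estimate

**Lemma B.1.** *In the setting of the proof of Proposition III.2, inequality (7) holds.*

*Proof.* At a given time, let $z,z^\phi$ be reduced costs at $x,\phi$, and let $s,s^\phi$ be the service vectors. Put $\bar z:=z-z^\phi$. The speed of $\phi$ stays below $\alpha_k$, so $z^\phi=0$ on $F$.

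For each $\ell\in F$, the point supplied by $H(k,P)$ has an optimal matching with $y_\ell=1$. The gap of that matching at $x$ is at most $2\sqrt{n\chi}\,P$. By (1),
$$0\le\bar z_\ell\le2\sqrt{n\chi}\,P\qquad(\ell\in F).\tag{12}$$

We measure $x-\phi$ by its distance from the closed convex set
$$\mathcal B:=\big\{u\in\mathcal Z_{F\cup D}:\ c_d|u_d|\le\Lambda\sqrt{R_d}\ \text{ for all }d\in D\big\},$$
where $\Lambda$ is chosen below. Let $u$ be the projection of $x-\phi$ onto $\mathcal B$, and put $g:=x-\phi-u$. Then $g\perp\mathcal Z_F$.

*Size of $u$.* Write $\iota^d:=\iota^{d,F\cap\mathcal I}$, and let $u_F$ be the restriction of $u$ to $F\cap\mathcal I$. By (6), the vector $v:=\sum_{d\in D}u_d\iota^d$ has norm at most $\Lambda/2$. Also
$$u_F+v=u+\sum_{d\in D}u_d(\iota^d-\mathbf e_d)\in\mathcal Z_F.$$
Orthogonality, (1) and (12) give
$$\langle u_F,u_F+v\rangle_c=\langle x-\phi,u_F+v\rangle_c\le\kappa P\|u_F+v\|.$$
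If $\|u_F\|\ge\Lambda/2$, this implies $\|u_F\|(\|u_F\|-\Lambda/2)\le2\kappa P\|u_F\|$. In all cases, therefore,
$$\|u_F\|\le\Lambda/2+2\kappa P,\tag{13}$$
where $\kappa$ does not depend on $\Lambda$.

*A representation of $g$.* Put $\tilde z_e:=\bar z_e+c_eu_e$ on queues and $\tilde z:=\bar z$ on ports. By (1), $\langle g,\xi\rangle_c=-\sum_\ell\tilde z_\ell\hat\xi_\ell$ for all $\xi$. Thus $\tilde z$ annihilates every circulation on $F$, so on $F$ it is a potential drop. That is, some $p\in\mathbb R^{\mathcal V}$ has $p_\ell=\tilde z_\ell$ for all $\ell\in F$. Setting the potential to zero at $o$, and at one node of each other component of $F$, we obtain $\max_{\mathcal V}|p|\le2n\max_F|\tilde z|$.

The vector $w:=\tilde z-p$ vanishes on $F$ and satisfies
$$\langle g,\xi\rangle_c=-\sum_\ell w_\ell\hat\xi_\ell\qquad\text{for all }\xi.\tag{14}$$

For $d\in D$ we have $p_d=\sum_e\iota^d_e(\bar z_e+c_eu_e)$. The Cauchy–Schwarz inequality with (12) and (13) gives
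$$|p_d|\le\sqrt{R_d}\,(\Lambda/2+\kappa_1P),$$
where $\kappa_1=(n\chi)^{O(1)}$ does not depend on $\Lambda$. Choose $\Lambda:=2(\kappa_1+\sqrt n)P$. Since $R_d\ge1/n$,
$$\Lambda\sqrt{R_d}-|p_d|\ge P\ge\eta.\tag{15}$$
With this choice, (6), (12) and (13) give $\|u\|\le\kappa P$ and $|w_\ell-\bar z_\ell|\le\kappa P$ for every link $\ell$.

*Drift.* The squared distance from $\mathcal B$ has gradient $2g$. By (14), for almost every time,
$$\tfrac12\tfrac d{dt}\|g\|^2=\langle g,s^\phi-s\rangle_c=\sum_\ell w_\ell\big(y_\ell(s)-y_\ell(s^\phi)\big).$$
The terms in $F$ vanish. For $d\in D$, (14) gives $w_d=\langle g,\iota^d-\mathbf e_d\rangle_c$, and there are two cases to check.

- If $w_d>0$, optimality of $u$ forces $c_du_d=-\Lambda\sqrt{R_d}$. By (15), $\bar z_d=w_d-c_du_d+p_d>\eta$. Hence $z_d>\eta$, and $y_d(s)=0$ by (2).
- If $w_d<0$, then $c_du_d=\Lambda\sqrt{R_d}$ and $\bar z_d<0$. Hence $z_d^\phi>0$ and $y_d(s^\phi)=0$.

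The terms in $D$ are therefore nonpositive.

For $\ell\notin F\cup D$, (2) shows that $w_\ell\le\kappa P$ when $y_\ell(s)>0$, and that $w_\ell\ge-\kappa P$ when $y_\ell(s^\phi)>0$. Consequently
$$\tfrac d{dt}\|g\|^2\le\kappa P\sum_{\ell\notin F\cup D}\big(y_\ell(s)+y_\ell(s^\phi)\big).$$

These links have $y_\ell(\lambda)\le n\alpha$. Since $s=\lambda-\dot x$,
$$\int_{t-\tau}^ty_\ell(s)\le n\alpha\tau+n\|x(t)-x(t-\tau)\|,$$
and likewise for $\phi$. At time $t-\tau$ we have $\|g\|\le P$, and at time $t$ we have $\|x-\phi\|\le\|g\|+\kappa P$. Integrating the drift bound gives (7). ∎
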